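# Fixed Points of Permutations and the Moment-Knowledge Prophet Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lapointe and Zhang proved that a gambler who is told only the first $k$ moments of each distribution in a prophet game cannot guarantee any positive fraction of the prophet's expected payoff. We give a short, self-contained proof, valid for every $k$ and for randomized gamblers. Earlier proofs construct moment-matched distributions from Vandermonde systems. We replace the construction by a classical count: the first $k$ moments of the number of fixed points of a random permutation of $a\ge k$ objects do not depend on $a$. As a supplement, we give a short proof of the known $O(1/\log n)$ upper bound for a gambler who knows every moment, using $n$ unbounded variables.

## 1 The Classic Problem

In a *prophet game*, independent non-negative random variables $X_1,\dots,X_n$ are revealed in order. A gambler may keep one value, but only at the moment it appears. A prophet sees the whole sequence and keeps $\max_i X_i$.

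### Classic results

**Theorem 1** (Krengel and Sucheston 1977, Samuel-Cahn 1984). *A gambler who knows the distributions can obtain an expected payoff of at least $\frac12\mathbf E\{\max_i X_i\}$, and the constant $\frac12$ is best possible.*

This theorem is background and is not used below.

### Moment-Knowledge Scenario

Correa, Foncea, Hoeksma, Oosterwijk, and Vredeveld 2019 asked what can be guaranteed when only the first $k$ moments of each distribution are disclosed. Lapointe and Zhang 2024 showed that no positive constant can be. Their main theorem is Theorem 3 below.

We know of three proofs of it.

- Lapointe and Zhang 2024 move a little mass to a distant point. They then restore the moments using a Vandermonde Jacobian, the implicit function theorem, and a continuity argument that keeps the weights non-negative.
- Correa, Cristi, Livanos, Verdugo, and Zhang 2026 prove more: the best ratio on $n$ variables is $\Theta(1/\log n)$, even if all moments are disclosed. As described in the next paper, their instances also rest on a Vandermonde mechanism.
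- Cristi, Russo, and Zhang 2026 reprove and extend that upper bound. They pass to an infinite limit of Vandermonde null vectors and estimate the resulting atoms and tails.

In the present proof there are no moment equations to solve, no signs to check, no limits and no tails. The distributions come from shuffling a deck, and one counting identity matches their moments for all $k$ at once. That identity is classical (see, for example, Lengyel 1997), but we have not seen it applied to this problem. The arrangement of the variables into growing blocks with a hidden cutoff is due to Lapointe and Zhang. Hiding the last of a sequence of growing scales is also familiar from online search (El-Yaniv, Fiat, Karp, and Turpin 2001).

The proof is complete at the end of Section 3. Sections 4 and 5 treat the stronger all-moment bound.

## 2 Preliminaries

We use the model of Lapointe and Zhang. A *stopping rule* consists of measurable functions $r_i:\mathbb R_+^i\to[0,1]$ for $1\le i\le n$. Having reached step $i$ and seen $x_1,\dots,x_i$, the rule stops with probability $r_i(x_1,\dots,x_i)$. Never stopping pays $0$. A *$k$-moment gambler* selects a rule as a function of $n$ and the first $k$ moments of each variable. An *all-moment gambler* may use every moment.

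By definition, the stopping time $\tau$ of a rule satisfies

$$\mathbf P(\tau=i)=\mathbf E\Big\{r_i(X_1,\dots,X_i)\prod_{j<i}\big(1-r_j(X_1,\dots,X_j)\big)\Big\}.\tag{1}$$

For a fixed rule, this probability therefore depends only on the distributions of the first $i$ variables.

## 3 Finite Case: $k$-Moment Gambler

For an integer $a\ge1$, let $D(a)$ be the distribution of the number of fixed points of a uniformly random permutation of $a$ objects. Its largest value is $a$, which it takes with probability $1/a!$.

**Lemma 2.** *The distributions $D(a)$ with $a\ge k$ all have the same first $k$ moments.*

**Remark.** For example, $D(2)$ is uniform on $\{0,2\}$, while $D(3)$ gives the values $0,1,3$ the probabilities $\frac13,\frac12,\frac16$. Both have mean $1$ and second moment $2$.

*Proof of Lemma 2.* Let $F\sim D(a)$ and $0\le r\le k$. Since $\binom Fr$ counts the $r$-element sets that the permutation fixes pointwise,

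$$\mathbf E\binom Fr=\binom ar\frac{(a-r)!}{a!}=\frac1{r!},$$

which does not depend on $a$. The polynomials $\binom x0,\dots,\binom xk$ span all polynomials of degree at most $k$, and the lemma follows. □

**Theorem 3** (Lapointe and Zhang 2024, Theorem 6). *Let $\epsilon>0$ and let $k\ge1$ be an integer. Against every $k$-moment gambler there is a prophet game $Y_1,\dots,Y_m$ on which the gambler's stopping time $\pi$ satisfies*

$$\mathbf E\{Y_\pi\}\le\epsilon\,\mathbf E\{\max_iY_i\}.$$

*The variables can be taken bounded and integer-valued, with mean $1$.*

*Proof.* Fix an integer $N\ge4/\epsilon$ and put $a_j=kN^j$ for $0\le j\le N$. For $1\le t\le N$, let the game $G_t$ consist of $N$ consecutive blocks. Block $j$ holds $a_j!$ independent variables, with distribution $D(a_j)$ if $j\le t$ and $D(k)$ if $j>t$. By Lemma 2, the gambler uses the same rule in all $N$ games.

In $G_N$, some block $t$ contains the stopping time with probability at most $1/N$. The games $G_t$ and $G_N$ agree through block $t$, so by (1) the same holds in $G_t$. Let $Y_1,\dots,Y_m$ be the game $G_t$. Its values are at most $a_t$ in block $t$ and at most $a_{t-1}=a_t/N$ elsewhere. Hence

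$$\mathbf E\{Y_\pi\}\le \frac1N\,a_t+a_{t-1}=\frac{2a_t}N.$$

On the other hand, each of the $a_t!$ variables in block $t$ equals $a_t$ with probability $1/a_t!$. At least one does so with probability at least $1-1/e>1/2$. Thus $\mathbf E\{\max_iY_i\}\ge a_t/2$, and the ratio of the two payoffs is at most $4/N\le\epsilon$. □

**Remark.** The games above are very long, and they cannot defeat an all-moment gambler, because a bounded distribution is determined by its moments. A different classical family removes both limitations.

## 4 The Distributions Needed to Match Every Moment

For $q>1$ and $a>0$, let $L_q(a)$ be the distribution that gives the point $aq^j$ the probability

$$w_j=c\,a^{-j}q^{-j(j+1)/2},\qquad j\in\mathbb Z.$$

The series converges because of the quadratic exponent, and $c$ is chosen to make its sum $1$.

These are the discrete lognormal distributions of Chihara 1970 and Leipnik 1982. Part (i) of the next lemma is theirs, and identity (2) is the size-bias description found in Arratia, Goldstein, and Kochman 2019. Cristi, Russo, and Zhang 2026 remark that such distributions can serve in their pricing and secretary applications, although their prophet bound uses a different construction. Our observation is that (2) also gives both estimates that the prophet bound needs.

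**Lemma 4.** *Let $4\le a\le q/4$ and $Z\sim L_q(a)$. Then*

*(i) $\mathbf E\{Z^r\}=q^{r(r-1)/2}$ for every integer $r\ge0$;*

*(ii) $\mathbf E\{Z\,\mathbf 1_{Z>a}\}\le 1/a$;*

*(iii) $\mathbf P(Z=a)\ge 1/(2a)$.*

**Remark.** The moments do not reveal $a$. Part (ii) takes the place of the bound $F\le a$ in Section 3, and part (iii) takes the place of the probability $1/a!$.

*Proof of Lemma 4.* The weights satisfy $aq^j\,w_j=w_{j-1}$. Shifting the index of summation gives, for every function $f\ge0$,

$$\mathbf E\{Zf(Z)\}=\mathbf E\{f(qZ)\}.\tag{2}$$

With $f(x)=x^r$ this reads $\mathbf E\{Z^{r+1}\}=q^r\,\mathbf E\{Z^r\}$, which proves (i) by induction. In particular $\mathbf E\{Z\}=1$.

No atom lies strictly between $a/q$ and $a$. So (2) with $f(x)=\mathbf 1_{x>a}$, followed by Markov's inequality, gives (ii):

$$\mathbf E\{Z\,\mathbf 1_{Z>a}\}=\mathbf P(Z>a/q)=\mathbf P(Z\ge a)\le1/a.$$

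Finally, splitting the mean over the events $Z<a$, $Z=a$ and $Z>a$ gives (iii):

$$1\le \frac aq+a\,\mathbf P(Z=a)+\frac1a\le\frac12+a\,\mathbf P(Z=a).\qquad\square$$

## 5 General Case: All-Moment Gambler

The next theorem is the upper bound of Correa, Cristi, Livanos, Verdugo, and Zhang 2026, with an explicit constant. Doubling blocks and a geometric sum are also used by Cristi, Russo, and Zhang 2026, Section 7.

**Theorem 5.** *Let $n\ge64$ and $N=\lfloor\log_4n\rfloor-1$. Against every all-moment gambler there is a prophet game $Y_1,\dots,Y_n$, with all moments finite and positive expected maximum, on which the gambler's stopping time $\pi$ satisfies*

$$\mathbf E\{Y_\pi\}\le\frac{14}N\,\mathbf E\{\max_iY_i\}.$$

*Proof.* Put $q=4^{N+1}\le n$ and $a_j=2^{N+j}$ for $0\le j\le N$. Since $N\ge2$, we have $4\le a_j\le q/4$.

For $1\le t\le N$, let the game $G_t$ begin with $N$ blocks. Block $j$ holds $2a_j$ independent variables, with distribution $L_q(a_j)$ if $j\le t$ and $L_q(a_0)$ if $j>t$. The blocks hold fewer than $4a_N=q$ variables in total, and we append zeros to reach length $n$.

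By Lemma 4(i), the gambler uses the same rule in all $N$ games. Let $p_j$ be the probability that it stops in block $j$ of $G_N$, so that $\sum_jp_j\le1$. By (1), it stops in block $j$ of $G_t$ with the same probability whenever $j\le t$.

Call a value drawn from $L_q(a)$ *excessive* if it is greater than $a$. By Lemma 4(ii), the expected sum of all excessive values in $G_t$ is at most $q/a_0=4a_0$. Any other value is at most $a_j$ if it lies in a block $j\le t$, and at most $a_0$ otherwise. The gambler's expected payoff $g_t$ in $G_t$ therefore satisfies

$$g_t\le5a_0+\sum_{j\le t}p_ja_j.$$

Dividing by $a_t$ and summing,

$$\sum_{t=1}^N\frac{g_t}{a_t}\le5\sum_{t\ge1}2^{-t}+\sum_{j=1}^Np_j\sum_{t\ge j}2^{j-t}\le7.$$

Hence $g_t\le7a_t/N$ for some $t$. By Lemma 4(iii), block $t$ of $G_t$ contains the value $a_t$ with probability at least $1-(1-\frac1{2a_t})^{2a_t}>\frac12$. The prophet's expected payoff in $G_t$ is thus at least $a_t/2$, which proves the theorem. □

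## 6 Future Work

The order $1/\log n$ in Theorem 5 cannot be improved, by the matching guarantee of Correa, Cristi, Livanos, Verdugo, and Zhang 2026. We have not tried to optimize the constant. It would be interesting to know whether an argument of similar length can identify the best leading constant, and whether that constant depends on the number of moments disclosed.
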